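\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\xhat}{\hat{\mathbf{x}}}
\newcommand{\ran}{\mathrm{ran}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\sig}{\mathrm{sig}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\title{Beyond ReLU: Sigmoid and Tanh Generative Priors\\ Can Need More Measurements}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how many linear measurements are needed to recover a signal near the range of a generative neural network (GNN) with latent dimension $k$ and $d$ layers of width $p$. For ReLU networks, Naderi and Plan showed that $\mathcal{O}(kd\log(p/k))$ measurements suffice, whatever the weights, and asked about sigmoid and tanh networks. We show that the same bound is false for both. For all $k\ge2$, $d\ge3$ and sufficiently large $P=p/k$, we construct a network for which any random matrix and any decoder need
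\[
\Omega\Big(\min\Big\{p,\; kd\log P\,\sqrt{\tfrac{\log\log P}{\log\log\log P}}\Big\}\Big)
\]
noiseless measurements to keep the error within a constant multiple of the model mismatch. The weights of this network are very large, and we determine their cost in a range of parameters. If the weights are bounded by $W$, the worst-case number of measurements, allowing a constant additive error, is $\Theta(kd\log\log W)$. This holds for large $p\ge(kd)^2$ whenever $\log\log W/\log p$ lies between $1$ and $\sqrt{\log\log p/\log\log\log p}$. The construction builds on Frijio's recent counterexample to the $\tau$-conjecture for Newton polygons \cite{frijio}.
\end{abstract}

\section{Introduction}

Compressed sensing \cite{foucart} recovers a signal $\x\in\R^n$ from a small number of linear measurements $\mathbf y=\mathbf M\x$, using the knowledge that $\x$ is close to a structure set $T$. Since the work of Bora, Jalal, Price and Dimakis \cite{bora}, a popular choice has been $T=\ran(G)$, where $G:\R^k\to\R^n$ is a GNN. The weights of $G$ come from training and are hard to control, so one would like the number of measurements to depend on the architecture alone.

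For ReLU networks this is possible. Naderi and Plan \cite{naderi}, sharpening \cite{bora}, showed that the relevant squared Gaussian mean width is $\mathcal O(kd\log(p/k))$ for $d$ layers of width $p$. They deduced a recovery guarantee for measurement matrices $\mathbf M=\mathbf{BA}$ with dependent rows. Their paper ends by asking whether a similar guarantee holds for other activations, such as sigmoid or tanh.

Several results bear on this question. The Lipschitz analysis of \cite{bora} covers smooth activations, but for weights of size $W$ it asks for about $kd\log(pW)$ measurements. Gajjar and Musco \cite{gajjar} removed the dependence on the weights for one layer, up to an additive error. Scott, Plan and Y{\i}lmaz \cite{scott} nearly matched the ReLU bound when only the output activation is a sigmoid and the signal is not saturated. They leave smooth hidden layers open. The lower bounds of Liu and Scarlett \cite{liu} and of Kamath, Karmalkar and Price \cite{kamath} concern general Lipschitz maps or ReLU networks. To our knowledge, no lower bound for sigmoid or tanh networks has exceeded the ReLU rate.

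We show that the ReLU rate fails for sigmoid and tanh by an unbounded factor, already with two inputs and three layers. The failure holds for every distribution of measurement matrices and every decoder. We also prove an upper bound in which the weights enter only through $\log\log W$. Our examples attain it, so this dependence on the weights is of the correct order in the range that they cover.

The main ingredient comes from algebraic complexity. Koiran's real $\tau$-conjecture \cite{koiran} and its version for Newton polygons \cite{kptt} predicted that short sums of products of sparse polynomials cannot oscillate very often. Frijio \cite{frijio} disproved both by finding a short formula for a truncated theta series; he points to \cite{sat,gerko} for related constructions. We use a variant of his formula to read $\nu$ binary digits of a real number with three sigmoid layers of width $2^{o(\nu)}$. A fixed number of ReLU layers needs width $2^{\Omega(\nu)}$ for the same task.

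\section{Main Results}

\subsection{Problem Setup}

Throughout, $\sigma$ is either $\sig(t)=1/(1+e^{-t})$ or $\tanh(t)$, applied entrywise. As in \cite{naderi}, a GNN has no biases:
\begin{equation}\label{gnn}
G(\z)=\sigma(\mathbf A_d\,\sigma(\cdots\sigma(\mathbf A_1\z)\cdots)),\qquad \mathbf A_1\in\R^{p\times k},\quad \mathbf A_2,\dots,\mathbf A_d\in\R^{p\times p}.
\end{equation}
Here $k\le p$, the signal dimension is $n=p$, and $\ran(G)=G(\R^k)$. The \emph{weights} are the entries of the $\mathbf A_i$. For a cone $\mathcal C$ we put $\mathcal C'=(\mathcal C-\mathcal C)\cap\mathbb S^{n-1}$. Its Gaussian mean width is $w(\mathcal C')=\mathbb E\sup_{\mathbf v\in\mathcal C'}\langle\mathbf v,\mathbf g\rangle$, where $\mathbf g$ is standard Gaussian.

For $\kappa\ge1$ and $\delta\ge0$, let $m^*(T;\kappa,\delta)$ be the least $m$ with the following property. There are a random matrix $\mathbf M$ of rank at most $m$ and a decoder $(\mathbf M,\mathbf M\x)\mapsto\xhat$ such that, for each fixed $\x\in\R^n$,
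\begin{equation}\label{guarantee}
\mathbb P\big(\|\xhat-\x\|_2\le\kappa\,\dist(\x,T)+\delta\big)\ge 2/3 .
\end{equation}
The distribution of $\mathbf M$ and the decoder may depend on $T$. Taking $\mathbf B$ to be the identity and $\mathbf A$ Gaussian in \cite{naderi} gives \eqref{guarantee} for ReLU networks with $m=\mathcal O(kd\log(p/k))$, constant $\kappa$ and $\delta=0$.

The letters $c,C$ and the symbols $\lesssim,\gtrsim,\asymp$ involve only positive absolute constants. For large $P$ we write
\[
\phi(P)\coloneqq\sqrt{\frac{\log\log P}{\log\log\log P}} .
\]

\subsection{Main Theorems}

\begin{theorem}\label{main}
There is an absolute constant $P_0$ such that the following holds. Let $k\ge2$, $d\ge3$ and $P=p/k\ge P_0$, and put $N_*=\min\{p,\;kd\,\phi(P)\log P\}$. Then there is a network $G$ as in \eqref{gnn} with
\[
m^*(\ran(G);\kappa,\delta)\gtrsim\frac{N_*}{\log(2\kappa)}\qquad\text{for all }\kappa\ge1,\ 0\le\delta\le1 .
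\]
Moreover, $w^2(\mathcal C')\gtrsim N_*$ for every cone $\mathcal C\supset\ran(G)$.
\end{theorem}

The factor $\phi(P)$ grows slowly, but it is unbounded. Thus neither the width estimate nor the recovery guarantee of \cite{naderi} carries over to sigmoid or tanh, whatever constants are allowed. The next theorem shows where the extra factor comes from.

\begin{theorem}\label{sharp}
Let $m(k,d,p,W,\delta)$ be the maximum of $m^*(\ran(G);9,\delta)$ over all networks \eqref{gnn} with weights in $[-W,W]$.
\begin{enumerate}
\item[(a)] For all $k\le p$, $d\ge 1$, $W\ge3$ and $0<\delta\le1$,
\[
m(k,d,p,W,\delta)\lesssim kd\log\big(2pd\log(W/\delta)\big).
\]
This bound is achieved with Gaussian measurements.
\item[(b)] There is an absolute constant $p_0$ with the following property. If $k\ge2$, $d\ge3$, $p\ge\max\{p_0,(kd)^2\}$, $1/W\le\delta\le1$ and $\log p\le\log\log W\le\phi(p)\log p$, then
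\[
m(k,d,p,W,\delta)\asymp kd\log\log W .
\]
\end{enumerate}
\end{theorem}

Part (a) shows that very large weights are unavoidable in such examples. If $d\le p$ and $\log(W/\delta)$ is polynomial in $p$, then $\mathcal O(kd\log p)$ measurements suffice. Part (b) shows that the number of measurements starts to grow as soon as $\log W$ is superpolynomial in $p$.

\section{Application of Short Formulas to Generative Neural Networks}

This section states the steps behind the two theorems and returns to the measurement model of \cite{naderi}. The proofs are in the appendix.

\subsection{Sigmoid GNN and Gaussian Mean Width}

For an integer $0\le a<2^\nu$, let $\chi_j(a)$ be $+1$ if the $j$th binary digit of $a$ is one, and $-1$ otherwise. Define
\begin{equation}\label{theta}
f_j(t)\coloneqq\sum_{a=0}^{2^\nu-1}\chi_j(a)\,e^{4at-2a^2}=e^{2t^2}\sum_{a=0}^{2^\nu-1}\chi_j(a)\,e^{-2(t-a)^2},\qquad 0\le j<\nu .
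\end{equation}
When $t$ is near $a$, the term of index $a$ dominates, so the signs of the $f_j(t)$ spell out $a$. A sigmoid neuron with a very negative bias computes an exponential, but \eqref{theta} has $2^\nu$ terms. The following lemma gives a much shorter expression.

\begin{lemma}[after Frijio \cite{frijio}]\label{formula}
Let $\nu$ be sufficiently large and $r=2\lceil\log\nu\rceil$. There is $S$ with
\[
\log S\lesssim\nu\sqrt{\log\log\nu/\log\nu}
\]
such that each $f_j$ is a sum of at most $S$ products of $r$ factors. Each factor has the form $\sum_a c_ae^{4at}$, with at most $S$ terms, integers $0\le a<2^\nu$, and $\sum_a|c_a|\le\exp(2^{C\nu})$.
\end{lemma}

Frijio proves this for the sign $(-1)^a$, with $\log S\lesssim\nu/(\log\nu)^{1/4}$. Our proof follows his argument. We give it in full because we need every digit and a bound on the coefficients. The better exponent comes from counting only the distinct exponentials in each factor.

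Three layers suffice to evaluate these formulas and take their signs. We repeat this in the manner of the bit-extraction technique \cite{bmm}, once for each latent coordinate but one. The range then nearly contains all vertices of a large cube.

\begin{proposition}\label{cube}
There are absolute constants $\nu_0,c_0,P_0$ such that the following holds. Let $k\ge2$, $d\ge3$, $P=p/k\ge P_0$, and let $\nu$ be an integer with $\nu_0\le\nu\le c_0\phi(P)\log P$. Then there are a network $G$ as in \eqref{gnn}, an integer $N\ge\max\{\nu,\frac1{10}\min\{p,kd\nu\}\}$, a vector $\x_0$ and $\varrho\in\{\frac12,1\}$ such that, for each $\beta\in\{\pm1\}^N$, the range of $G$ contains a point
\begin{equation}\label{vertices}
\x_\beta=\x_0+(\varrho\beta+\mathbf e_\beta,\mathbf 0),\qquad\mathbf e_\beta\in\R^N,\quad\|\mathbf e_\beta\|_2\le\tfrac12 .
\end{equation}
The weights of $G$ are at most $\exp\big(C(2^{C\nu}+\nu d+\log p)\big)$ in absolute value.
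\end{proposition}

In the other direction, the range always lies close to a cone whose width depends very mildly on the weights.

\begin{proposition}\label{width}
Let $G$ be as in \eqref{gnn} with weights in $[-W,W]$, where $W\ge3$, and let $0<\delta\le1$. There is a closed cone $\mathcal C$ such that $\dist(\x,\mathcal C)\le\delta$ for all $\x\in\ran(G)$, and
\[
w^2(\mathcal C')\lesssim kd\log\big(2pd\log(W/\delta)\big).
\]
\end{proposition}

The proof combines rational approximation of the sigmoid, in the spirit of \cite{siu}, with a count of sign patterns \cite{warren,goldberg}. Covering numbers of the images of rational maps are also studied in \cite{zhang}.

\subsection{Compressed Sensing with Sigmoid Priors}

Since $\mathrm{rank}(\mathbf{BA})\le\mathrm{rank}(\mathbf B)$, Theorem \ref{main} immediately gives the following.

\begin{corollary}
Fix $\kappa\ge1$. Let $k\ge2$, let $P=p/k$ be sufficiently large in terms of $\kappa$, and let $3\le d\le P/(\phi(P)\log P)$. There is a network $G$ as in \eqref{gnn} with the following property. For every $\mathbf B$ of rank at most $\kappa\,kd\log P$, every random $\mathbf A$ and every decoder, some signal $\x$, observed without noise as $\mathbf{BA}\x$, satisfies
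\[
\mathbb P\big(\|\xhat-\x\|_2>\kappa\,\dist(\x,\ran(G))+1\big)>1/3 .
\]
\end{corollary}

At the smallest depth, the corollary applies to networks with two inputs and three layers. At the largest depth, every ReLU network of the given architecture can be recovered from $\mathcal O(n/\phi(P))=o(n)$ measurements, while the network of Theorem \ref{main} needs $\Omega(n)$ for fixed $\kappa$. On the positive side, the general theorem of \cite{naderi} for closed cones applies to the cone of Proposition \ref{width}. It therefore gives a guarantee for least squares over that cone with dependent measurements, with $\dist(\x,\ran(G))+\delta$ in place of the model mismatch.

\section{Summary}

The number of measurements that suffices for all ReLU generative priors does not suffice for all sigmoid or tanh priors of the same architecture. In the range of Theorem \ref{sharp}(b), the correct order is $kd\log\log W$. We have not determined how far this law continues as $W$ grows further. In particular, our results do not exclude a weight-independent bound that is polynomial in $k$, $d$ and $\log p$.

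\begin{thebibliography}{99}
\bibitem{bmm} P. Bartlett, V. Maiorov and R. Meir. Almost linear VC-dimension bounds for piecewise polynomial networks. \emph{Neural Computation} 10 (1998).
\bibitem{bora} A. Bora, A. Jalal, E. Price and A. Dimakis. Compressed sensing using generative models. \emph{ICML}, 2017.
\bibitem{sat} Claude (Anthropic). A $2^{o(n)}$ time algorithm for 3-SAT. Preprint, 2026, as cited in \cite{frijio}.
\bibitem{foucart} S. Foucart and H. Rauhut. \emph{A Mathematical Introduction to Compressive Sensing}. Springer, 2013.
\bibitem{frijio} D. Frijio. A disproof of the $\tau$-conjecture for Newton polygons. arXiv:2612.49731.
\bibitem{gajjar} A. Gajjar and C. Musco. Subspace embeddings under nonlinear transformations. \emph{ALT}, 2021.
\bibitem{gerko} A. Gerko (contributor). Superpolynomially many limit cycles in planar polynomial systems. Preprint, 2026, as cited in \cite{frijio}.
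\bibitem{goldberg} P. Goldberg and M. Jerrum. Bounding the Vapnik--Chervonenkis dimension of concept classes parameterized by real numbers. \emph{Machine Learning} 18 (1995).
\bibitem{gordon} Y. Gordon. On Milman's inequality and random subspaces which escape through a mesh in $\R^n$. \emph{Geometric Aspects of Functional Analysis}, Springer, 1988.
\bibitem{kamath} A. Kamath, S. Karmalkar and E. Price. Lower bounds for compressed sensing with generative models. arXiv:1912.02938.
\bibitem{koiran} P. Koiran. Shallow circuits with high-powered inputs. \emph{Innovations in Computer Science}, 2011.
\bibitem{kptt} P. Koiran, N. Portier, S. Tavenas and S. Thomass\'e. A $\tau$-conjecture for Newton polygons. \emph{Found. Comput. Math.} 15 (2015).
\bibitem{liu} Z. Liu and J. Scarlett. Information-theoretic lower bounds for compressive sensing with generative models. arXiv:1908.10744.
\bibitem{naderi} A. Naderi and Y. Plan. Beyond independent measurements: General compressed sensing with GNN application. \emph{NeurIPS Workshop on Deep Learning and Inverse Problems}, 2021.
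\bibitem{pw} E. Price and D. Woodruff. $(1+\epsilon)$-approximate sparse recovery. \emph{FOCS}, 2011.
\bibitem{scott} M. Scott, Y. Plan and \"O. Y{\i}lmaz. Exact signal recovery from generative priors with sigmoid output activation. arXiv:2611.05626.
\bibitem{siu} K.-Y. Siu, V. Roychowdhury and T. Kailath. Rational approximation techniques for analysis of neural networks. \emph{IEEE Trans. Inform. Theory} 40 (1994).
\bibitem{vershynin} R. Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press, 2018.
\bibitem{warren} H. Warren. Lower bounds for approximation by nonlinear manifolds. \emph{Trans. Amer. Math. Soc.} 133 (1968).
\bibitem{zhang} Y. Zhang and J. Kileel. Covering number of real algebraic varieties and beyond: Improved bounds and applications. Preprint, 2023.
\end{thebibliography}

\appendix
\section{Appendix}

\begin{proof}[Proof of Theorem \ref{main}]
Apply Proposition \ref{cube} with $\nu=\lfloor c_0\phi(P)\log P\rfloor$, so that $N\gtrsim N_*$. We show that any set $T$ containing points \eqref{vertices}, with $N$ sufficiently large, satisfies
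\begin{equation}\label{lower}
m^*(T;\kappa,\delta)\gtrsim N/\log(2\kappa)\qquad(\kappa\ge1,\ 0\le\delta\le1).
\end{equation}
The argument is the Gaussian channel method of \cite{pw}.

Suppose that \eqref{guarantee} holds with rank at most $m$. Let $\beta$ be uniform on $\{\pm1\}^N$ and $\mathbf g\sim\mathcal N(\mathbf 0,\mathbf I_N)$, with $\beta,\mathbf g,\mathbf M$ independent. Take the signal $\x=\x_\beta+\tau(\mathbf g,\mathbf 0)$, where $\tau=1/(100\kappa)$. By Markov's inequality, $\|\mathbf g\|_2\le2\sqrt N$ with probability at least $3/4$. Hence, with probability at least $\frac34\cdot\frac23=\frac12$,
\[
\|\xhat-\x_0-(\varrho\beta,\mathbf 0)\|_2\le2(\kappa+1)\tau\sqrt N+\tfrac32\le\sqrt N/20 .
\]
Let $\hat\beta$ consist of the signs of the first $N$ entries of $\xhat-\x_0$. Each wrong sign contributes at least $1/4$ to the squared norm above. So on this event $\hat\beta$ and $\beta$ differ in at most $N/100$ places. If they were independent, Hoeffding's inequality would bound the probability of such agreement by $e^{-0.48N}$. Data processing for relative entropy gives
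\[
I(\beta;\mathbf M\x\mid\mathbf M)\ge I(\beta;\hat\beta)\ge0.24N-\log2\ge N/5 .
\]

Given $\mathbf M$, observing $\mathbf M\x$ is equivalent to observing $\mathbf U(\varrho\beta+\mathbf e_\beta)+\tau\mathbf U\mathbf g$, where $\mathbf U$ has at most $m$ orthonormal rows. Each entry of the first term has second moment at most $(1+\frac12)^2<3$. The capacity bound for the Gaussian channel gives $I(\beta;\mathbf M\x\mid\mathbf M)\le\frac m2\log(1+3/\tau^2)$. This proves \eqref{lower}.

For the width, note that $\mathcal C'$ contains the normalization of $\x_\beta-\x_{-\beta}$, and that this difference has norm at most $3\sqrt N$. Choosing $\beta=\mathrm{sign}(\mathbf g)$ gives
\[
w(\mathcal C')\ge\frac{\mathbb E(\|\mathbf g\|_1-\|\mathbf g\|_2)}{3\sqrt N}\gtrsim\sqrt N. \qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{sharp}]
(a) Take $\mathcal C$ from Proposition \ref{width} with $\delta/9$ in place of $\delta$. Let $\x_1$ be a nearest point of $\mathcal C$ to $\x$. Let $\mathbf M$ be standard Gaussian with $m=\lceil C(w^2(\mathcal C')+1)\rceil$ rows. Gordon's theorem \cite{gordon} states that $\inf_{\mathbf v\in\mathcal C'}\|\mathbf M\mathbf v\|_2\ge\sqrt{m-1}-w(\mathcal C')-u$ with probability at least $1-e^{-u^2/2}$. Together with Markov's inequality, it shows that with probability at least $2/3$,
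\[
\inf_{\mathbf v\in\mathcal C'}\|\mathbf M\mathbf v\|_2\ge\tfrac12\sqrt m\qquad\text{and}\qquad\|\mathbf M(\x-\x_1)\|_2\le2\sqrt m\,\|\x-\x_1\|_2 .
\]
On this event, $\|\mathbf M(\xhat-\x)\|_2$ has a minimizer $\xhat\in\mathcal C$. It satisfies $\|\mathbf M(\xhat-\x_1)\|_2\le2\|\mathbf M(\x-\x_1)\|_2$, and so $\|\xhat-\x_1\|_2\le8\|\x-\x_1\|_2$. Therefore
\[
\|\xhat-\x\|_2\le9\,\dist(\x,\mathcal C)\le9\,\dist(\x,\ran(G))+\delta .
\]

(b) The upper bound follows from (a), because $d\le p\le\log W$ and $1/\delta\le W$. For the lower bound, take $\nu=\lfloor c\log\log W\rfloor$ with $c$ small. Since $P\ge\sqrt p$, Proposition \ref{cube} applies once $p$ is large. We have $2^{C\nu}\le\sqrt{\log W}$ and $kd\nu\le\sqrt p\log^2p$. As $\log W\ge p$, the weights are at most $W$ for large $p$. Also $N\ge kd\nu/10$, and \eqref{lower} completes the proof.
\end{proof}

We write $\alpha\vdash e$ when $\alpha$ is a partition of the integer $e\ge0$. The number of such partitions is at most $\exp(3\sqrt e)$. Apart from the bound on the factors, the next lemma is \cite[Lemma 3.1]{frijio}. We prove it with generating functions.

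\begin{lemma}\label{separation}
Let $e_1,e_2\ge0$ and $L=e_1+e_2$. There are real functions $F_0,\dots,F_{2L}$ of $\alpha,\alpha'\vdash e_1$ and $\gamma,\gamma'\vdash e_2$ such that
\[
\mathbf 1\{\alpha=\alpha'\}\,\mathbf 1\{\gamma=\gamma'\}=\sum_{s=0}^{2L}F_s ,
\]
and each $F_s$ has both of the following representations:
\begin{enumerate}
\item[(i)] a sum of at most $(2L+1)^2$ terms $\sum_{\pi\vdash e}U(\alpha,\gamma,\pi)U'(\alpha',\gamma',\pi)$, each with some $e\le s$;
\item[(ii)] a sum of at most $(2L+1)^2$ terms $\sum_{\pi\vdash e}U(\alpha,\gamma',\pi)U'(\alpha',\gamma,\pi)$, each with some $e\le2L-s$.
\end{enumerate}
All the functions $U,U'$ are real and bounded by $3\cdot72^LL!$ in absolute value.
\end{lemma}

\begin{proof}
Let $X,Y,X',Y'$ be sequences of variables indexed by the positive integers. For a partition $\alpha$, let $X^\alpha$ be the product of $X_i$ over its parts $i$. For a power series $\Phi$ in $x,y$, put $\Phi[X,Y]=\sum_{i,j\ge1}([x^iy^j]\Phi)X_iY_j$. Terms of $\Phi$ that do not involve both $x$ and $y$ play no role here. Define
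\begin{gather*}
\Phi_0=-\log(1-uxy),\quad\Phi_1=-\log(1-x-y+uxy),\quad\Phi_2=-\log(1-ux-uy+uxy),\\
Q=\Phi_0[X,X']+\Phi_0[Y,Y']+\Phi_1[X,Y]+\Phi_1[X',Y']+\Phi_2[X,Y']+\Phi_2[X',Y].
\end{gather*}
Let $\Gamma(\alpha,\gamma,\alpha',\gamma';u)$ be the coefficient of $X^\alpha Y^\gamma X'^{\alpha'}Y'^{\gamma'}$ in $\exp Q$. It is a polynomial in $u$. The substitution $(x,y,u)\mapsto(ux,uy,1/u)$ fixes $\Phi_0$ and exchanges $\Phi_1$ with $\Phi_2$. The four partitions have total size $2L$, so
\begin{equation}\label{symmetry}
\Gamma(\alpha,\gamma,\alpha',\gamma';u)=u^{2L}\,\Gamma(\alpha,\gamma',\alpha',\gamma;1/u).
\end{equation}
In particular, $\deg\Gamma\le2L$.

At $u=1$ we have $\Phi_1=\Phi_2=-\log(1-x)-\log(1-y)$, and hence $Q=\sum_i(X_iX_i'+Y_iY_i')/i$. Put $\zeta_\alpha=\prod_ii^{m_i}m_i!$, where $\alpha$ has $m_i$ parts equal to $i$. Then $\zeta_\alpha\zeta_\gamma\Gamma|_{u=1}=\mathbf 1\{\alpha=\alpha'\}\mathbf 1\{\gamma=\gamma'\}$. We therefore set $F_s=\zeta_\alpha\zeta_\gamma[u^s]\Gamma$.

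Let $\psi(x)=(1-x)/(1-ux)$. A direct computation gives
\[
1-ux\psi(y)=\frac{1-ux-uy+uxy}{1-uy},\qquad 1-u\psi(x)\psi(y)=\frac{(1-u)(1-uxy)}{(1-ux)(1-uy)} .
\]
Take logarithms as formal power series, and put $\xi_i(X,Y)=X_i+\sum_{j\ge1}([x^j]\psi(x)^i)Y_j$. We obtain
\[
Q=\Phi_1[X,Y]+\Phi_1[X',Y']+\sum_{i\ge1}\frac{u^i}{i}\,\xi_i(X,Y)\,\xi_i(X',Y').
\]
Consequently,
\[
\exp Q=\sum_{e\ge0}\sum_{\pi\vdash e}\frac{u^e}{\zeta_\pi}\,\Xi_\pi(X,Y)\,\Xi_\pi(X',Y'),\qquad\Xi_\pi(X,Y)=\exp(\Phi_1[X,Y])\prod_{i\in\pi}\xi_i(X,Y).
\]
To extract the coefficient of $u^s$, choose $e\le s$ and the power of $u$ taken from the first $\Xi_\pi$. There are at most $(s+1)^2$ choices, and each gives a term as in (i). Applying the same expansion to the right side of \eqref{symmetry} gives (ii). In both cases $\zeta_\alpha$ and $\zeta_\gamma$ are placed in the factors that depend on $\alpha$ and $\gamma$.

For the bound, let $|u|\le1$ and $|x|,|y|\le1/4$ be complex. Then $|\Phi_1|\le1$ and $|\psi|\le2$. By Cauchy's estimate, $|[x^iy^j]\Phi_1|\le4^{i+j}$ and $|[x^j]\psi^i|\le2^i4^j$. If also $|X_i|,|Y_i|\le8^{-i}$ for all $i$, it follows that $|\Phi_1[X,Y]|\le1$ and $|\xi_i|\le3^i$. Thus $|\Xi_\pi|\le3\cdot9^L$ when $\pi$ has size at most $2L$. By Cauchy's estimate again, the coefficients of $\Xi_\pi$ that we use are at most $3\cdot72^L$. Finally, $\zeta_\pi\ge1$ and $\zeta_\alpha\zeta_\gamma\le e_1!\,e_2!\le L!$.
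\end{proof}

\begin{proof}[Proof of Lemma \ref{formula}]
We follow \cite[Sections 2, 4 and 5]{frijio}. A \emph{diagram} has a finite set of vertices and the same even number of directed wires for each ordered pair of vertices, loops included. Each wire has an integer \emph{energy} $e\ge0$, and each of its two ends is labelled by a partition of $e$. Each vertex has a \emph{table}, which assigns a function of $t$ to every labelling of the ends at that vertex. The \emph{value} of the diagram is the sum, over all labellings in which the two ends of every wire agree, of the product of the table entries.

\emph{Step 1: a diagram with value $f_j$.} Let $H$ be the largest power of two with $r^H\le\nu^{1/4}$, so that $H\gtrsim\log\nu/\log\log\nu$. Put $V=r^H$, $\ell=\lceil\nu/V^2\rceil$ and $b=2^\ell$. Write each $a<2^\nu$ in base $b$, and define
\[
a=\sum_{v,i=0}^{V-1}a_{v,i}\,b^{v+Vi},\qquad h_v(y)=\sum_{i=0}^{V-1}a_{v,i}\,y^i,\qquad h(y)=\sum_{v=0}^{V-1}b^vh_v(y).
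\]
Then $a=h(b^V)$. Lagrange interpolation of $h^2$ gives
\begin{equation}\label{toom}
a^2=\sum_{y=0}^{2V-1}\lambda_y\,h(y)^2,
\end{equation}
where the $\lambda_y$ do not depend on $a$ and $|\lambda_y|\le b^{2V^2}\le2^{4\nu}$.

The integers $h_v(y)$, for $0\le y<2V$, lie in $[0,b(2V)^V)$. Since $V^3\log V=o(\nu)$, they can be written with $\ell'\lesssim\nu/V^2$ bits. Encode an $\ell'$-bit integer by a subset of $\{2,\dots,\ell'+1\}$, and pad this subset with ones to a partition of $(\ell'+1)^2$. The encoding is injective.

Take vertices $0,\dots,V-1$ and two wires of energy $(\ell'+1)^2$ from each $v$ to each $v'$. These wires carry $h_v(v')$ and $h_v(v'+V)$. The table at $v$ is zero unless its incoming labels encode integers and its outgoing labels encode $h_v(0),\dots,h_v(2V-1)$ for some $a<2^\nu$. In that case the outgoing labels determine the digits $a_{v,0},\dots,a_{v,V-1}$, and the entry is
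\[
\exp\big(4t\,b^vh_v(b^V)-2\lambda_vh(v)^2-2\lambda_{v+V}h(v+V)^2\big).
\]
Here $h(v)$ and $h(v+V)$ are computed from the incoming labels. At the vertex whose digits contain bit $j$, multiply the entry by $\chi_j(a)$.

The condition $a<2^\nu$ constrains each bit separately. So the consistent labellings with nonzero product correspond bijectively to the integers $0\le a<2^\nu$. By \eqref{toom}, the value of the diagram is $f_j$. It has $J=2V^2\le2\sqrt\nu$ wires, and its total energy $E=J(\ell'+1)^2$ satisfies $JE\lesssim\nu^2$.

\emph{Step 2: halving the number of wires.} Consider a diagram with $q^2$ vertices, $q$ even, with $J'$ wires and total energy at most $E$. Arrange the vertices in a $q\times q$ grid. Match the first half of the wires $(i_1,i_2)\to(i_1',i_2')$ with the second half of the wires $(i_1,i_2')\to(i_1',i_2)$. This divides all wires into pairs. In a pair, call the source and target labels of the first wire $\alpha,\alpha'$, and those of the second $\gamma,\gamma'$. Then $\alpha,\gamma$ lie in row $i_1$ and $\alpha',\gamma'$ lie in row $i_1'$. Likewise, $\alpha,\gamma'$ lie in column $i_2$ and $\alpha',\gamma$ lie in column $i_2'$.

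Apply Lemma \ref{separation} to every pair, expand, and fix the index $s$ of every pair. The sum of $s$ over the pairs and the sum of $2L-s$ over the pairs add up to at most $2E$. One of them is therefore at most $E$. If it is the first, use (i) for every pair and merge each row into one vertex. Otherwise use (ii) and merge each column. Expand again, and fix one term for every pair.

Each pair is now replaced by one wire with label $\pi$. The table of a merged vertex is the sum, over the labels of its old ends, of the product of its old tables and of the factors $U,U'$ that involve those ends. If there were $\mu$ wires per ordered pair of vertices, there are now $\mu q^2/2$, which is again even. We have written the original value as a sum of at most $(2E+1)^{3J'/2}$ values of diagrams with $q$ vertices, $J'/2$ wires and total energy at most $E$.

\emph{Step 3: counting.} Apply Step 2 a total of $\log_2H$ times. This gives at most $(2E+1)^{3J}=\exp(\mathcal O(\sqrt\nu\log\nu))$ diagrams, each with $r$ vertices and $J/H$ wires. By the Cauchy--Schwarz inequality, each has at most
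\[
\exp\big(3\sqrt{EJ/H}\big)=\exp\big(\mathcal O(\nu/\sqrt H)\big)
\]
consistent labellings. Each labelling contributes a product of $r$ table entries, so the number of products is as claimed.

A final vertex consists of $V/r$ original vertices. Its entries are linear combinations of functions $e^{4at}$ in which all nonzero digits of $a$ belong to those vertices. There are at most $2^{\ell V^2/r}\le2^{2\nu/r}$ such $a$, which is also within the claimed bound.

Finally, expand a final entry back to Step 1. It is a sum over the labels of the ends from all earlier stages, so it has $\exp(\mathcal O(\nu))$ terms. Each term is a product of at most $V$ original entries and at most $2J$ factors $U,U'$. The former have coefficients at most $\exp(2^{C\nu})$, and the latter are at most $3\cdot72^EE!$. Since $E\lesssim\nu^2$, the coefficient bound follows after increasing $C$.
\end{proof}

In the next two lemmas, networks use the activation $\sig$ and may have biases. Since $0\le e^y-\sig(y)\le e^{2y}$, we have
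\begin{equation}\label{exp}
|e^B\sig(y-B)-e^y|\le e^{2y-B}\qquad\text{for all }y,B\in\R .
\end{equation}

\begin{lemma}\label{product}
Let $r\ge1$, $R\ge1$ and $0<\eta\le1$. On $[-R,R]^r$, the product $y_1\cdots y_r$ is within $\eta$ of an affine combination of $2^r-1$ sigmoid neurons. All weights, biases and coefficients are at most $(2R/\eta)^{Cr^2}$ in absolute value.
\end{lemma}

\begin{proof}
Put $\epsilon=\eta/(2r(2R)^{r+1})$. Then $|(e^{\epsilon y_i}-1)/\epsilon-y_i|\le\epsilon R^2$, so $y_1\cdots y_r$ is within $\eta/2$ of
\[
\prod_{i=1}^r\frac{e^{\epsilon y_i}-1}{\epsilon}=\epsilon^{-r}\sum_{I\subset\{1,\dots,r\}}(-1)^{r-|I|}\exp\Big(\epsilon\sum_{i\in I}y_i\Big).
\]
The exponents are at most $1$. Apply \eqref{exp} to each nonempty $I$, with $e^B=2^{r+1}e^2\epsilon^{-r}/\eta$.
\end{proof}

\begin{lemma}\label{block}
Let $\nu$ be sufficiently large and $0<\eta\le1/4$. There is a three-layer network with one input $t$ and width at most
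\[
\omega(\nu)\coloneqq\exp\big(C\nu\sqrt{\log\log\nu/\log\nu}\big)
\]
with the following property. If $|t-a|\le1/4$ for an integer $0\le a<2^\nu$, then $\nu$ of its outputs are within $\eta$ of the binary digits of $a$, and a fixed affine function of one further output is within $\eta$ of $t$. All weights, biases and coefficients are at most $\exp(2^{C\nu})\eta^{-C}$ in absolute value.
\end{lemma}

\begin{proof}
For such $t$, equation \eqref{theta} gives
\[
\chi_j(a)f_j(t)\ge e^{-1/8}-2\sum_{i\ge1}e^{-2(i-1/4)^2}>\tfrac15 .
\]
Write each $f_j$ as in Lemma \ref{formula}. On $[-1,2^\nu]$, all factors are bounded by $R-1$ for some $R=\exp(2^{\mathcal O(\nu)})$.

The first layer has a neuron $\sig(4a't-B)$ for each of the at most $\nu rS^2$ exponentials $e^{4a't}$ that occur. By \eqref{exp}, for a suitable $B=2^{\mathcal O(\nu)}$, every factor is within $(20SrR^{r-1})^{-1}$ of a linear combination of these neurons. Replacing the factors by these combinations changes each product by at most $1/(20S)$.

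The second layer evaluates each product to accuracy $1/(20S)$ by Lemma \ref{product}, using at most $\nu S2^r$ neurons. Thus an affine function $\tilde f_j$ of this layer is within $1/10$ of $f_j(t)$, and $\chi_j(a)\tilde f_j\ge1/10$. The third layer outputs $\sig(10\log(1/\eta)\tilde f_j)$, which is within $\eta$ of the $j$th digit of $a$.

One more neuron in each layer carries $t$, by Lemma \ref{product} with one factor and accuracy $\eta/3$. Affine maps between layers are absorbed into the weights. The bounds on the width and the weights follow from $r\lesssim\log\nu$ and the bound on $S$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{cube}]
If $c_0$ is small and $P_0$ is large, then $\nu\le\omega(\nu)\le P/2$ throughout the stated range. Put
\[
D=\min\Big\{\Big\lfloor\frac d3\Big\rfloor,\Big\lfloor\frac P{2\nu}\Big\rfloor\Big\}\ge1,\qquad N=(k-1)\nu D,\qquad\rho=2^{-\nu-3},\qquad\eta=\frac{\rho^D}{10p}.
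\]
Then $N$ satisfies the stated lower bound.

We first treat one input. Given integers $0\le a_1,\dots,a_D<2^\nu$, let $t_s=\sum_{i=s}^D\rho^{i-s}a_i$. Then $|t_s-a_s|\le1/8$ and $t_{s+1}=(t_s-a_s)/\rho$. Place $D$ copies of the network of Lemma \ref{block} in series, and give the first the input $\tilde t_1=t_1$. Copy $s$ returns approximate digits $u_0,\dots,u_{\nu-1}$ and an approximation $t_s'$ of its input $\tilde t_s$. Give the next copy the input
\[
\tilde t_{s+1}=\Big(t_s'-\sum_j2^ju_j\Big)\Big/\rho ,
\]
which is an affine function of the outputs of copy $s$. As long as $|\tilde t_s-t_s|\le1/8$, Lemma \ref{block} applies and gives
\[
|\tilde t_{s+1}-t_{s+1}|\le\big(|\tilde t_s-t_s|+2^{\nu+1}\eta\big)/\rho .
\]
Summing the geometric series, $|\tilde t_s-t_s|\le\eta\rho^{-s}\le1/8$ for all $s\le D$. Hence every digit of every $a_s$ is computed to accuracy $\eta$.

Carry each digit forward to layer $d$ by neurons $u\mapsto\sig(2\log(1/\eta)(2u-1))$, which preserve the accuracy $\eta$. Keep only these $\nu D$ neurons in the last layer. The width is at most $\omega(\nu)+\nu D\le P$.

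Run $k-1$ such networks in parallel on $z_1,\dots,z_{k-1}$. They use at most $(k-1)P\le p-1$ neurons per layer, and their $N$ outputs can approximate any binary string. For $\sigma=\tanh$, rewrite every neuron using $\sig(y)=(1+\tanh(y/2))/2$. The outputs then approximate any sign vector to accuracy $2\eta$.

To remove the biases, set $z_k=1$ and keep one constant neuron in each layer. For $\sig$, a neuron with zero weights has value $1/2$. For $\tanh$, start with $\tanh(z_k)$ and pass it on with weight $1/\tanh(1)$. Give all unused neurons zero weights. The result has the form \eqref{gnn}, and all outputs other than the $N$ digits are constant when $z_k=1$. After ordering the outputs, \eqref{vertices} holds with $\|\mathbf e_\beta\|_2\le2\eta\sqrt p\le1/2$. The weights are at most $Cp\exp(2^{C\nu})\eta^{-C}$, which gives the stated bound.
\end{proof}

\begin{lemma}\label{rational}
Let $R\ge2$ and $0<\eta\le1/2$. There is a rational function $\tilde\sigma$ with $|\tilde\sigma-\sigma|\le\eta$ on $[-R,R]$. Its denominator is positive on $\R$, and its numerator and denominator have degree at most $C\log^2(R/\eta)$.
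\end{lemma}

\begin{proof}
It suffices to treat $\tanh y=\sum_{j\ge1}2y/(y^2+s_j)$, where $s_j=\pi^2(j-\frac12)^2$. Let $J=\lceil C\log(R/\eta)\rceil$. The terms with $j\ge2^J$ contribute at most $\eta/2$ on $[-R,R]$. For $2^i\le j<2^{i+1}$ with $0\le i<J$, put $u_i=\pi^24^{i+1}$. Then $u_i/16\le s_j\le u_i$, so the geometric series
\[
\frac1{y^2+s_j}=\sum_{h\ge0}\frac{(u_i-s_j)^h}{(y^2+u_i)^{h+1}}
\]
has ratio at most $15/16$. Truncating it after $J$ terms causes a relative error of at most $(15/16)^J\le\eta/2$. All terms of the series for $\tanh y$ have the same sign, and $|\tanh y|\le1$. So these truncations cost at most $\eta/2$ in total. The resulting function has denominator $\prod_{i<J}(y^2+u_i)^J$ and a numerator of smaller degree.
\end{proof}

\begin{proof}[Proof of Proposition \ref{width}]
We use the following form of Warren's theorem \cite{warren,goldberg}: $s$ real polynomials of degree at most $D\ge1$ in $q$ variables realize at most $(8eDs)^q$ sign vectors in $\{-,0,+\}^s$.

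Put $\eta=\delta/(2\sqrt p\,(2pW)^d)$ and $R=2pW+\log(2/\eta)$. Take $\tilde\sigma$ from Lemma \ref{rational}; its degree is $\Delta\lesssim d^2\log^2(pW/\delta)$. Define $\tilde G$ by clipping the pre-activations of the first layer to $[-R,R]$ and replacing $\sigma$ by $\tilde\sigma$ everywhere.

Let $\epsilon_i$ be the largest error in layer $i$. Then $\epsilon_1\le2\eta$. If $\epsilon_i\le1$, the next pre-activations lie in $[-R,R]$, and $\epsilon_{i+1}\le pW\epsilon_i+\eta$ because $\sigma$ is $1$-Lipschitz. By induction, $\epsilon_i\le2\eta(2pW)^{i-1}$. Thus $\|\tilde G(\z)-G(\z)\|_2\le\delta$ for all $\z$. Let $\mathcal C$ be the closure of $\mathcal C_0=\{\lambda\tilde G(\z):\lambda\ge0,\ \z\in\R^k\}$. Since $\mathcal C'$ lies in the closure of $\mathcal C_0'$, it remains to bound $w(\mathcal C_0')$.

There are at most $(Cp)^k$ patterns of clipping. On each, $\tilde G$ is a vector of polynomials divided by one positive polynomial. Putting a layer over a common denominator multiplies the degrees by at most $p\Delta$, so all degrees are at most $(p\Delta)^d$. The denominator can be absorbed into $\lambda$. Hence $\mathcal C_0-\mathcal C_0$ is covered by the images of at most $(Cp)^{2k}$ polynomial maps $\mathbf h:\R^{2k+2}\to\R^p$ of degree at most $(p\Delta)^d+1$.

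Fix one such map, let $0<\epsilon\le2$, and put $J=\lceil\sqrt p/\epsilon\rceil$. Consider the signs of the polynomials $Jh_i-jh_{i'}$, where $i,i'\le p$ and $|j|\le J$ is an integer. When $\mathbf h\ne\mathbf 0$, these signs determine an entry of largest modulus and its sign. They then determine every entry of $\mathbf h/\|\mathbf h\|_\infty$ to within $1/J$. Radial projection onto the sphere is $1$-Lipschitz outside the open unit ball, so they determine $\mathbf h/\|\mathbf h\|_2$ to within $\epsilon$. By Warren's theorem, the covering numbers of $\mathcal C_0'$ satisfy
\[
\log\mathcal N(\mathcal C_0',\epsilon)\lesssim kd\log(2p\Delta)+k\log(4/\epsilon).
\]
Dudley's inequality \cite{vershynin}, $w(\mathcal C_0')\lesssim\int_0^2\sqrt{\log\mathcal N(\mathcal C_0',\epsilon)}\,d\epsilon$, now gives
\[
w^2(\mathcal C')\lesssim kd\log(2p\Delta)\lesssim kd\log\big(2pd\log(W/\delta)\big). \qedhere
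\]
\end{proof}

\end{document}
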